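# Scheduling jobs of equal length with 0–1 costs: idle time, hardness gaps and approximability

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$ jobs of common length $p$, all of which must be processed on one machine within $[0,T]$, where $T=np+c$. Each job costs 0 or 1, depending on its start-time. Crama and Spieksma proved that minimizing the total cost is NP-hard for $p=2$ and takes polynomial time for fixed $c$. We sharpen both results.

For every fixed $c\ge3$, a randomized algorithm solves the problem in $O(n^c)$ time. Under the randomized strong exponential time hypothesis no smaller exponent is possible, even for $p=2$ and at most three zero-cost start-times per job.

When $p$ is part of the input, it is NP-hard to distinguish optimal cost 0 from optimal cost at least $(1-\varepsilon)n$, for every $\varepsilon\in(0,1)$. When $p$ is fixed, we give a randomized $(1-1/\mathrm e-\varepsilon)$-approximation for the number of zero-cost jobs. Any ratio above $1-1/\mathrm e$ is NP-hard to achieve for all sufficiently large fixed $p$, and any ratio above $7/8$ is NP-hard already for $p=2$.

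*Keywords:* Scheduling; Computational complexity; Parameterized complexity; Approximability

## 1. Introduction

A single machine has to process $n$ jobs of integer length $p$, without preemption or overlap, in the timespan $[0,T]$. Period $t$ is the interval $[t-1,t]$, and starting job $j$ in period $t$ costs $c_{jt}$. A schedule of all jobs with minimum total cost is sought. Crama and Spieksma (1996) met this problem in the assembly of printed circuit boards and named it SEL (*Scheduling jobs of Equal Length*). Throughout this paper, $c_{jt}\in\{0,1\}$.

Write $T=np+c$, so that every schedule has $c$ idle periods. If $s$ of them precede the $k$th job, that job starts in period

$$t(k,s)=(k-1)p+s+1 .$$

Hence SEL asks for an ordering $j_1,\dots,j_n$ of the jobs and an integer *shift sequence* $s_1,\dots,s_n$ that solve

$$\min\ \sum_{k=1}^n c_{j_k,\,t(k,s_k)}\qquad\text{subject to}\quad 0\le s_1\le\dots\le s_n\le c. \tag{1.1}$$

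The *value* of a schedule is its number of zero-cost jobs, that is, $n$ minus its cost. OPT denotes the maximum value. All approximation guarantees refer to the value.

Crama and Spieksma (1996, Theorem 2.1) proved that SEL is NP-hard for $p=2$. Three zero-cost periods per job suffice for hardness (Spieksma and Crama, 1992), whereas with two, the existence of a zero-cost schedule can be decided in polynomial time (Keil, 1992). For fixed $c$, Crama and Spieksma (1996, Theorem 2.2) solve SEL by means of $O(n^c)$ assignment problems.

Section 2 determines the best exponent for every fixed $c\ge3$. We give a randomized algorithm whose total time is $O(n^c)$. We also exclude time $O(n^{c-\varepsilon})$, even for $p=2$ and three zero-cost periods per job, under the strong exponential time hypothesis (SETH; Impagliazzo and Paturi, 2001). We use its randomized form: for every $\delta>0$ there is a $k$ such that no bounded-error algorithm solves $k$-SAT on $N$ variables in time $O(2^{(1-\delta)N})$.

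The original reduction separates cost 0 from cost at least 1. Section 3 separates cost 0 from cost at least $(1-\varepsilon)n$ when $p$ is part of the input. No schedule costs more than $n$, so this gap is asymptotically the largest possible. Section 4 shows that for large fixed $p$ the threshold for the gap is $n/\mathrm e$ instead, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It also gives an explicit gap for $p=2$.

The input lists all costs, so time polynomial in $n$ and $T$ is polynomial time. Exact time bounds refer to a random access machine with words of logarithmic length.

The closest related problem is job interval selection, in which as many jobs as possible are placed in prescribed intervals and the others are discarded. It has no polynomial-time approximation scheme unless P = NP (Spieksma, 1999). The same holds for rainbow matchings in linear forests, which correspond to intervals of length two (Le and Pfender, 2014). Van Bevern et al. (2015) study its parameterized complexity, and Chuzhoy et al. (2006) approximate it with ratio $1-1/\mathrm e-\varepsilon$ for arbitrary lengths. In SEL no job can be discarded, so idle time is a limited resource. Section 3 shows that this difference rules out every constant ratio unless P = NP. We know of no earlier lower bound for SEL in terms of $c$, and of no earlier superconstant inapproximability for its value.

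Superconstant bounds are known for routing problems such as group Steiner tree (Halperin and Krauthgamer, 2003), submodular orienteering (Chekuri and Pál, 2005) and orienteering with time windows (Zhao and Xiao, 2026). We borrow the idea of recursive composition from Halperin and Krauthgamer. In those problems a graph or a metric commits a solution to its choices. Here the monotonicity in (1.1) has to do so by itself, and a positive instance may not contain even one unproductive position. Other borrowed ideas are credited where they are used.

## 2. Complexity of SEL with few idle periods

The location of an idle period can store an integer. A *threshold formula* in nonnegative integer variables $a_1,\dots,a_c$ is built with binary $\wedge$ and $\vee$ from *atoms* $[a_i\ge\theta]$ and $[a_i<\theta]$, where $\theta$ is a positive integer.

**Lemma 2.1.** *Fix $p\ge2$. From a threshold formula $\Phi$ with $c$ variables and $\ell$ occurrences of atoms, one can construct an instance of SEL with $n\le2\ell+c$ and $T=np+c$, in $O(n^2)$ time, that has a zero-cost schedule if and only if $\Phi$ is satisfiable. Every job has at most three zero-cost periods.*

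**Proof.** We adapt the standard reduction from reachability to perfect matching (see Chandra et al., 1984). For a subformula $\Psi$ and a given *exit* vertex $y$, build a digraph with an *entry* vertex as follows.

- If $\Psi$ is an atom, the entry is a new vertex, labelled by the atom, with an arc to $y$.
- If $\Psi=\Psi_1\wedge\Psi_2$, build $\Psi_2$ with exit $y$. Then build $\Psi_1$ with the entry of $\Psi_2$ as its exit. The entry of $\Psi$ is that of $\Psi_1$.
- If $\Psi=\Psi_1\vee\Psi_2$, build both with exit $y$. The entry is a new unlabelled vertex with arcs to their two entries.

Apply this to $\Phi$ with a sink as exit, and add a source with one arc to the entry. The digraph is acyclic and has at most $2\ell+1$ vertices. By induction, $\Phi(a)$ holds if and only if there is a source–sink path whose labels are all true.

Give every vertex except the source a *position*. Unlabelled vertices have their positions in window 0. Vertices labelled by an atom in $a_i$ have theirs in window $i$. Within window $i$ they are ordered by increasing $\theta$, and for equal $\theta$ the atoms $[a_i<\theta]$ precede the atoms $[a_i\ge\theta]$. Let $m_i$ be the number of positions in window $i$.

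The timespan consists of the windows $0,\dots,c$, separated by $c$ intervals of length $p$. Window 0 has length $pm_0$, and window $i\ge1$ has length $pm_i+1$. The $k$th position of a window has an *early start* at offset $p(k-1)$. Except in window 0, it also has a *late start* at offset $p(k-1)+1$. As $p\ge2$, all these starts are distinct. The *open start* of a position is its late start if its label is of the form $[a_i<\theta]$, and its early start otherwise.

Each separating interval has a guard job, whose cost is zero only in that interval. Each vertex except the sink has a job. Its cost is zero exactly at the starts of its own position, if it has one, and at the open starts of the positions of its successors. This gives at most three zero-cost periods per job. Moreover $n=c+\sum_i m_i\le 2\ell+c$ and $T=np+c$.

Suppose that $\Phi(a)$ holds. In window $i\ge1$, use the early starts of the positions with $\theta\le a_i$ and the late starts of the others. Then every true atom uses its open start. Take a source–sink path with true labels, and move the job of each of its non-sink vertices to the position of the next vertex. Leave all other jobs in their own places. The cost is zero.

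Conversely, take a zero-cost schedule. The guards occupy the separating intervals. Window $i$ holds at most $m_i$ jobs, hence exactly $m_i$. So its $k$th job uses a start of its $k$th position, and within the window all early jobs precede all late jobs.

The job of the source occupies the open start of its successor. The job of that vertex is displaced, and must occupy the open start of one of its own successors. Continuing, we obtain a source–sink path all of whose positions use their open starts. Let $a_i$ be the largest $\theta$ such that $[a_i\ge\theta]$ occurs on this path, or 0 if there is none. An atom $[a_i<\theta']$ on the path is late, so its position follows those of all atoms $[a_i\ge\theta]$ on the path. By the order of the positions, $\theta'>a_i$. Thus all labels on the path are true. □

**Theorem 2.2.** *Fix $p\ge2$, and consider the problem of deciding whether an instance with at most three zero-cost periods per job has a zero-cost schedule.*

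*(a) Under SETH, for no fixed $c\ge3$ and $\varepsilon>0$ can it be solved in $O(n^{c-\varepsilon})$ time, even with bounded error.*

*(b) It is W[SAT]-hard with parameter $c$, and hence W[$t$]-hard for every $t$.*

**Proof.** Abbreviate $[a_i\ge\theta]\wedge[a_i<\theta+1]$ to $[a_i=\theta]$.

(a) Let $\varphi$ be a CNF formula with $N$ variables. As in Pătraşcu and Williams (2010), split the variables into $c$ groups of size at most $\lceil N/c\rceil$. Number the assignments to each group $1,2,\dots$. Replace each literal from group $i$ by the disjunction of $[a_i=\theta]$ over the assignments $\theta$ that make it true.

The resulting threshold formula is satisfiable if and only if $\varphi$ is. (A value of $a_i$ that numbers no assignment makes all literals of its group false, so any assignment can be substituted for it.) Lemma 2.1 gives an instance with $n=O(|\varphi|2^{N/c})$. We may assume $\varepsilon\le1$, so that the construction takes $O(n^{c-\varepsilon})$ time. An $O(n^{c-\varepsilon})$ algorithm would then decide $\varphi$ in time $O(|\varphi|^c\,2^{(1-\varepsilon/c)N})$, contrary to SETH.

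(b) The defining problem of W[SAT] asks whether a Boolean formula in $y_1,\dots,y_N$ can be satisfied with exactly $c$ true variables. Push all negations to the variables. Replace $y_\theta$ by $\bigvee_i[a_i=\theta]$, and $\neg y_\theta$ by $\bigwedge_i([a_i<\theta]\vee[a_i\ge\theta+1])$. Conjoin $[a_1\ge1]$, $[a_c<N+1]$ and

$$\bigvee_{\theta=1}^N\big([a_i<\theta]\wedge[a_{i+1}\ge\theta]\big)\qquad\text{for } i=1,\dots,c-1 .$$

These conditions say that $1\le a_1<\dots<a_c\le N$, so the $a_i$ list the true variables. Lemma 2.1 completes a polynomial reduction that preserves $c$. □

To match part (a), we may spend only constant time per shift sequence on average. We express matchings as ranks (Edmonds, 1967; Lovász, 1979). We then shrink the matrix during a recursion, in the spirit of Eppstein (1994) and Harvey (2009).

**Theorem 2.3.** *For every fixed $c\ge3$ and arbitrary $p$, a randomized algorithm runs in $O(n^c)$ time on instances with 0–1 costs and returns an optimal schedule with probability at least $1-1/n$.*

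**Proof.** Work modulo a prime between $n^2$ and $2n^2$. For $1\le k\le n$ and $0\le s\le c$, define a vector $v_{ks}$ with $n$ entries. Entry $j$ is uniformly random if $c_{j,t(k,s)}=0$ and is zero otherwise. All random choices are independent.

The best value $\nu(s)$ attainable with a shift sequence $s$ is the size of a maximum zero-cost matching between jobs and positions. A nonzero minor contains a matching, so the rank of $v_{1s_1},\dots,v_{ns_n}$ is at most $\nu(s)$. Now fix an optimal sequence. Some minor of order OPT is a nonzero polynomial of degree at most $n$ in the random entries. It vanishes with probability at most $1/n$ (Schwartz, 1980). If it does not vanish, every sequence of maximum rank is optimal. It therefore suffices to find such a sequence and then solve one matching problem in $O(n^3)$ time.

Let $R$ be the power of two with $n<R\le2n$. For $a\in\{0,\dots,R-1\}^c$, put $s_k(a)=|\{i:a_i<k\}|$. This is a shift sequence. Every shift sequence arises in this way, from $a_i=|\{k:s_k<i\}|$. Split the cube of all $a$ recursively into $2^c$ boxes of half the side, down to single points.

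For a box $\prod_i[\alpha_i,\alpha_i+m-1]$, call $k$ *undecided* if $\alpha_i<k\le\alpha_i+m-1$ for some $i$. At most $c(m-1)$ indices are undecided. For every other index, $s_k(a)$ is constant on the box. Let $W$ be the span of the vectors $v_{ks_k}$ of these other indices.

For each box we compute $\dim W$ and a matrix $A$. The columns of $A$ are indexed by the pairs $(k,s)$ with $k$ undecided. It has no more rows than columns, and satisfies

$$A\lambda=0\iff\sum_{k,s}\lambda_{ks}v_{ks}\in W. \tag{2.1}$$

Thus $A$ has $O(m)$ rows and columns. For the whole cube, all indices are undecided, $W=0$, and the columns of $A$ are the vectors $v_{ks}$.

Consider a child box, with space $W'$. Let $A_F$ consist of the columns $(k,s_k)$ of the newly decided indices, and $A_G$ of all columns of the indices still undecided. By (2.1),

$$\dim W'=\dim W+\operatorname{rank}A_F .$$

Let the rows of $Z$ be a basis of the left kernel of $A_F$, and let $A'$ be a maximal independent set of rows of $ZA_G$. Then $A'\lambda=0$ if and only if $A_G\lambda$ lies in the column space of $A_F$. By (2.1), this is equivalent to $\sum\lambda_{ks}v_{ks}\in W'$. So $A'$ is a valid matrix for the child.

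Products, ranks, kernels and row bases of matrices of order $O(m)$ can be computed in $O(m^{2.81})$ field operations (Ibarra et al., 1982). In a box of side 1, $\dim W$ is the rank belonging to its shift sequence. As $c\ge 3$, the total time is

$$\sum_{m=1,2,4,\dots,R}(R/m)^c\,O(m^{2.81})=O(n^c).\qquad\square$$

## 3. The hardness gap of SEL

We use the following form of the PCP theorem and the parallel repetition theorem (Arora et al., 1998; Raz, 1998; for the regularity, see Feige, 1998).

**Label cover theorem.** *Given a 3CNF formula of size $N$ and $0<\delta\le1/2$, one can construct in time $N^{O(\log(1/\delta))}$ a bipartite graph $(V_1\cup V_2,E)$ with equal degrees on $V_2$, an alphabet $\Sigma$ of size $(1/\delta)^{O(1)}$, and maps $\pi_e:\Sigma\to\Sigma$ for $e\in E$, with the following property. Say that a labelling $\sigma:V_1\cup V_2\to\Sigma$ satisfies $e=(v,v')$ if $\pi_e(\sigma(v))=\sigma(v')$. If the formula is satisfiable, some labelling satisfies all edges. Otherwise no labelling satisfies more than $\delta|E|$ edges.*

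A *choice system* consists of a ground set $U$, an index set $V$, an alphabet $\Sigma=\{0,\dots,q-1\}$, and sets $S(v,\sigma)\subseteq U$ of size at most $L_v$, for $v\in V$ and $\sigma\in\Sigma$. We write $u(v,\sigma,i)$ for the $i$th element of $S(v,\sigma)$. A *choice* is a map $\sigma:V\to\Sigma$, and it *covers* $\bigcup_vS(v,\sigma(v))$. The system is *exact* if $|S(v,\sigma)|=L_v$ for all $v,\sigma$, and $\sum_vL_v=|U|$.

The next lemma uses a Hadamard version of the set system of Lund and Yannakakis (1994). It shows that in a negative instance a few choices cannot cover $U$ evenly.

**Lemma 3.1.** *Given a 3CNF formula of size $N$ and an integer $h\ge2$, one can construct in time $N^{O(\log h)}$ an exact choice system with the following properties.*

*(i) If the formula is satisfiable, some choice covers $U$.*

*(ii) Otherwise, let $\sigma_1,\dots,\sigma_m$ be any choices, where $1\le m\le h$, and let $X(u)=|\{(r,v):u\in S(v,\sigma_r(v))\}|$. For uniformly random $u\in U$,*

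$$0\le X\le2m,\qquad \mathbb E X=m,\qquad \operatorname{Var}X\ge m/4. \tag{3.1}$$

**Proof.** Apply the label cover theorem with $\delta=1/(2h^2)$. Identify the $q$ labels with distinct nonzero vectors of $\mathbb F_2^d$, where $2^d\le2q$. Let $V=V_1\cup V_2$ and $U=E\times\mathbb F_2^d$, and put

$$S(v,\sigma)=\begin{cases}\{(e,z):v\in e,\ \langle z,\pi_e(\sigma)\rangle=0\}&\text{if }v\in V_1,\\ \{(e,z):v\in e,\ \langle z,\sigma\rangle=1\}&\text{if }v\in V_2.\end{cases}$$

The system is exact, with $L_v=2^{d-1}\deg v$. A labelling that satisfies all edges covers $U$, which proves (i).

For (ii), fix $e=(v,v')$, and put $\alpha_r=\pi_e(\sigma_r(v))$ and $\beta_r=\sigma_r(v')$. Then

$$X(e,z)=m+\tfrac12\sum_{r=1}^m\Big((-1)^{\langle z,\alpha_r\rangle}-(-1)^{\langle z,\beta_r\rangle}\Big).$$

So $0\le X\le2m$, and the mean over $z$ is $m$. If no $\alpha_r$ equals any $\beta_{r'}$, orthogonality of characters shows that the variance over $z$ is

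$$\tfrac14\big(|\{(r,r'):\alpha_r=\alpha_{r'}\}|+|\{(r,r'):\beta_r=\beta_{r'}\}|\big)\ge m/2 .$$

For fixed $r,r'$, the edges with $\alpha_r=\beta_{r'}$ are satisfied by a single labelling, namely $\sigma_r$ on $V_1$ and $\sigma_{r'}$ on $V_2$. Hence at most $m^2\delta|E|\le|E|/2$ edges have such a coincidence, and (3.1) follows. □

**Theorem 3.2.** *Given a 3CNF formula of size $N$ and an integer $h\ge2$, one can construct in time $N^{O(h\log h)}$ an instance of SEL with 0–1 costs, $n\ge2^h$ and $p=c+1$, such that $\mathrm{OPT}=n$ if the formula is satisfiable and $\mathrm{OPT}\le49n/h$ otherwise.*

**Proof.** A *board* has $n$ jobs, $n$ ordered columns and some ordered rows. Each cell is blank or carries one job. A *chain* is a set of nonblank cells in distinct columns whose rows do not decrease from left to right. It *covers* the jobs that its cells carry.

Given a board, number its columns $1,\dots,n$ and its rows $0,\dots,c$. Set $p=c+1$ and $T=np+c$. Then $(k,s)\mapsto t(k,s)$ is a bijection from the cells to the possible starting periods. Let $c_{j,t(k,s)}=0$ exactly when cell $(k,s)$ carries $j$. By (1.1), the zero-cost jobs of a schedule lie on a chain. Conversely, from a chain we can keep one cell per covered job, extend their rows to a shift sequence, and put the other jobs in the unused columns. So OPT is the largest number of jobs covered by one chain, and it suffices to construct a board.

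*Construction.* Take the system of Lemma 3.1, order $V$ arbitrarily, and let $K=qh^2$. The board $D_0$ has one cell, which carries its one job. The board $D_\ell$ has

$$\text{jobs }(\kappa,u,j),\qquad\text{columns }(v,\kappa,i,k),\qquad\text{rows }(v,\sigma,\kappa,i,s).$$

Here $1\le\kappa\le K$, $u\in U$, $v\in V$, $\sigma\in\Sigma$ and $1\le i\le L_v$, while $j$, $k$ and $s$ range over the jobs, columns and rows of $D_{\ell-1}$. Columns and rows are ordered lexicographically. Whenever cell $(k,s)$ of $D_{\ell-1}$ carries $j$,

$$\text{the cell in column }(v,\kappa,i,k)\text{ and row }(v,\sigma,\kappa,i,s)\text{ carries }(\kappa,u(v,\sigma,i),j). \tag{3.2}$$

All other cells are blank. Notice that $\sigma$ precedes $\kappa$ in the row index. As a result, the $K$ copies belonging to one $v$ have at most $q-1$ changes of $\sigma$ among them in any chain.

The board $D_\ell$ has $n_\ell=(K|U|)^\ell$ jobs. By exactness it has equally many columns, and $q^\ell n_\ell$ rows. We output $D_h$. Its size is $N^{O(h\log h)}$, and $n_h\ge2^h$.

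*Satisfiable formulas.* Let the choice $\sigma$ cover $U$, and let the chain $C$ cover all jobs of $D_{\ell-1}$. Take the cells (3.2) with label $\sigma(v)$, for all $v,\kappa,i$ and all $(k,s)\in C$. They form a chain, since $(v,\sigma(v),\kappa,i)$ increases with $(v,\kappa,i)$. They cover all jobs of $D_\ell$. By induction, $\mathrm{OPT}=n$.

*Unsatisfiable formulas.* Let $f_\ell(m)$ be the largest fraction of the jobs of $D_\ell$ covered by a union of $m$ chains, which may be empty. With $b_\ell=1+\ell/24$, we claim that

$$f_\ell(m)\le\frac{2m}{m+b_\ell}+\frac{\ell m}{h^2}\qquad\text{for }0\le\ell\le h\text{ and all integers }m\ge0. \tag{3.3}$$

This is trivial for $m=0$ and for $m\ge b_\ell$, and so it holds for $\ell=0$. Let $\ell\ge1$ and $1\le m<b_\ell$, and write $b=b_{\ell-1}$. Then $m\le h$ and $m\le2b$.

Take $m$ chains of $D_\ell$. The cells of one chain with given $(v,\kappa)$ form a *piece*. A piece is *mixed* if $\sigma$ is not constant on it. For fixed $v$, the coordinate $\sigma$ does not decrease along a chain. So each chain has at most $q-1$ mixed pieces for each $v$, and these have at most $L_vn_{\ell-1}$ cells each. Delete all mixed pieces. Each chain loses at most $q|U|n_{\ell-1}=n_\ell/h^2$ cells.

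Now fix $\kappa$. Let $\sigma_r(v)$ be the common value of $\sigma$ on piece $(v,\kappa)$ of the $r$th chain, chosen arbitrarily if the piece is empty or deleted. This defines $m$ choices, and hence a function $X$ as in Lemma 3.1. For given $r,v,i$, the remaining cells project to a chain of $D_{\ell-1}$. They carry only jobs $(\kappa,u,j)$ with $u=u(v,\sigma_r(v),i)$. Exactly $X(u)$ triples $(r,v,i)$ correspond to a given $u$. So the remaining cells cover at most a fraction $f_{\ell-1}(X(u))$ of the jobs $(\kappa,u,\cdot)$. By induction, the fraction of the jobs $(\kappa,\cdot,\cdot)$ that they cover is at most

$$2\,\mathbb E\Big[\frac X{X+b}\Big]+\frac{(\ell-1)m}{h^2}. \tag{3.4}$$

Take expectations in the identity

$$\frac X{X+b}=\frac m{m+b}+\frac{b(X-m)}{(m+b)^2}-\frac{b(X-m)^2}{(m+b)^2(X+b)} .$$

Using (3.1), $X+b\le2(m+b)$ and $m+b\le3b$, we obtain

$$\mathbb E\Big[\frac X{X+b}\Big]\le\frac m{m+b}-\frac{bm}{8(m+b)^3}\le\frac m{m+b}-\frac m{24(m+b)^2}\le\frac m{m+b+1/24}.$$

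Substitute this in (3.4), average over $\kappa$, and add $m/h^2$ for the deleted cells. This proves (3.3). In particular,

$$\mathrm{OPT}/n=f_h(1)\le\frac2{2+h/24}+\frac1h\le\frac{49}h.\qquad\square$$

Write $\mathrm{SUBEXP}=\bigcap_{\gamma>0}\mathrm{DTIME}(2^{N^\gamma})$.

**Corollary 3.3.** *Let $p$ be part of the input.*

*(a) For every $\varepsilon\in(0,1)$, it is NP-hard to distinguish instances with a zero-cost schedule from instances in which every schedule costs at least $(1-\varepsilon)n$.*

*(b) Unless $\mathrm{NP}\subseteq\mathrm{SUBEXP}$, no deterministic polynomial-time algorithm approximates OPT within a factor $o(\log n/(\log\log n)^2)$.*

**Proof.** For (a), take the constant $h=\lceil49/\varepsilon\rceil$.

For (b), fix $\gamma>0$ and take $h=\lceil N^\gamma\rceil$. Then $\log n=O(h\log^2h)$ and $\log\log n\ge\log h$, so the approximation factor is $o(h)$. For large $N$ the algorithm therefore decides the formula, in time $2^{O(N^\gamma\log^2N)}$. Since $\gamma$ is arbitrary, $\mathrm{NP}\subseteq\mathrm{SUBEXP}$. □

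Part (b) is tight up to the factor $(\log\log n)^2$. Belgi and Nutov (2026, Theorem 3(i)) consider directed walks of bounded length between two given vertices, with a monotone submodular reward $f$ such that $f(\emptyset)=0$. Their deterministic polynomial-time algorithm finds a feasible walk whose reward is within a factor $O(\log n)$ of $f(Y)$, for every set $Y$ of at most $n$ vertices on a feasible walk.

To apply it, take vertices $(k,s)$, arcs $(k,s)\to(k+1,s')$ for $s\le s'$, and a source and a sink joined to the first and last layers. The source–sink walks are the shift sequences. Let $f(Y)$ be the size of a maximum zero-cost matching between the jobs and $Y$. This is a matroid rank function, so the algorithm approximates OPT within a factor $O(\log n)$.

## 4. Approximability of SEL for fixed length

For fixed $p$, one level of the preceding construction is still available. Let cov denote the largest number of elements covered by a choice.

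**Lemma 4.1.** *Fix $p\ge2$ and $\varepsilon>0$. Given a choice system with $q\le p$ and $L:=\sum_vL_v\ge|U|$, one can construct in polynomial time an integer $K$ and an instance with $n=KL$ jobs of length $p$ such that*

$$\mathrm{cov}\le\mathrm{OPT}/K\le\mathrm{cov}+\varepsilon .$$

*All but $K|U|$ of the jobs are dummy jobs, with cost 1 in every period.*

**Proof.** Put $c=p|V|$ and $K=\lceil cL/\varepsilon\rceil$. The timespan consists of one interval of length $p(KL_v+1)$ for each $v$, starting at time $\tau_v$, say. Thus $T=np+c$. The non-dummy jobs are the pairs $(\kappa,u)$ with $1\le\kappa\le K$ and $u\in U$. Job $(\kappa,u(v,\sigma,i))$ has cost zero at start-time

$$\tau_v+p\big((\kappa-1)L_v+i-1\big)+\sigma. \tag{4.1}$$

All other costs are 1. The times (4.1) are distinct because $\sigma<p$.

Given a choice, use the times (4.1) with $\sigma=\sigma(v)$, for all $v$, $\kappa$ and $i\le L_v$. They give $n$ nonoverlapping intervals, in which every job $(\kappa,u)$ with $u$ covered can be placed at cost zero. So $\mathrm{OPT}\ge K\,\mathrm{cov}$.

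Conversely, take any schedule. Call $(v,\kappa)$ mixed if two zero-cost jobs start in $[\tau_v+p(\kappa-1)L_v,\ \tau_v+p\kappa L_v)$ with different values of $\sigma$. Their start-times differ modulo $p$, so an idle period lies between them. Hence at most $c$ pairs are mixed, and these account for at most $cL\le\varepsilon K$ jobs. For each $\kappa$, the unmixed pairs agree with a single choice, so they account for at most cov zero-cost jobs. □

**Theorem 4.2.** *Let $0<\varepsilon<1/24$.*

*(a) For every fixed $p\ge2$, it is NP-hard to approximate OPT with ratio $7/8+\varepsilon$. It is also NP-hard to distinguish optimal cost 0 from optimal cost at least $(1/24-\varepsilon)n$.*

*(b) There is a $p_0(\varepsilon)$ such that, for every fixed $p\ge p_0(\varepsilon)$, it is NP-hard to distinguish optimal cost 0 from optimal cost at least $(1/\mathrm e-\varepsilon)n$.*

**Proof.** (a) By Håstad (2001), it is NP-hard to distinguish satisfiable 3CNF formulas from those in which at most a fraction $7/8+\varepsilon/3$ of the clauses can be satisfied. Let $U$ be the set of clauses and $V$ the set of variables. Let $S(v,\sigma)$ consist of the clauses satisfied by setting $v=\sigma\in\{0,1\}$. Let $L_v$ be the number of clauses containing $v$, so that $|U|\le L\le3|U|$.

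Lemma 4.1, with error $\varepsilon/3$, gives $\mathrm{OPT}=K|U|$ in the first case and $\mathrm{OPT}<(7/8+\varepsilon)K|U|$ in the second. Now change all costs of the dummy jobs to zero. The optimal cost becomes 0 in the first case. In the second it exceeds $(1/8-\varepsilon)K|U|\ge(1/24-\varepsilon)n$.

(b) We use the covering construction of Feige (1998), and verify the properties that we need. Choose constants $d$ and $\delta$ with $(1-1/d)^d-d^2\delta\ge1/\mathrm e-\varepsilon/2$, and apply the label cover theorem. Let $U$ consist of the tuples $(e_1,\dots,e_d,z)$, where the edges $e_i$ have a common endpoint in $V_2$, repetitions being allowed, and $z$ is a map $\Sigma\to\{1,\dots,d\}$. Let $V=V_1\times\{1,\dots,d\}$ and

$$S((v,i),\sigma)=\{(e_1,\dots,e_d,z)\in U:\ v\in e_i,\ z(\pi_{e_i}(\sigma))=i\}.$$

This system is exact, and a labelling that satisfies all edges gives a choice that covers $U$.

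In the negative case, view a choice as $d$ labellings $\sigma_1,\dots,\sigma_d$ of $V_1$. For a random element of $U$, put $\alpha_i=\pi_{e_i}(\sigma_i(v_i))$, where $v_i$ is the endpoint of $e_i$ in $V_1$. Fix $i\ne i'$. Label $V_1$ by $\sigma_i$, and label each vertex of $V_2$ by projecting $\sigma_{i'}$ along a random incident edge. By regularity, the expected fraction of satisfied edges is $\Pr[\alpha_i=\alpha_{i'}]$. This probability is therefore at most $\delta$.

When all $\alpha_i$ are distinct, the element is uncovered with probability $(1-1/d)^d$ over $z$. Hence $\mathrm{cov}\le(1-1/\mathrm e+\varepsilon/2)|U|$. The alphabet size is bounded by a constant $p_0(\varepsilon)$. Lemma 4.1, with error $\varepsilon/2$ and $n=K|U|$, gives the claim. □

We finish with an algorithm that matches part (b). Cutting the timespan into blocks and rounding a configuration LP independently in each block is the method of Chuzhoy et al. (2006). Here the rounded solution must also leave room for all remaining jobs. We therefore make the LP count idle periods, and choose the blocks after solving it.

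**Theorem 4.3.** *For every fixed $p$ and $\varepsilon>0$, a randomized polynomial-time algorithm finds, for instances with 0–1 costs, a schedule of expected value at least $(1-1/\mathrm e-\varepsilon)\mathrm{OPT}$.*

**Proof.** We assume $\varepsilon\le1$ and prove the bound with $2\varepsilon$ in place of $\varepsilon$.

A *pattern* $P$ is a run of consecutive periods, partitioned into *slots* of $p$ consecutive periods and $d(P)$ single periods called *holes*. A *placement* puts some of the jobs at zero-cost start-times without overlap. Its *waste* is the least number of holes in a pattern that begins in period 1 and has all occupied intervals among its slots. We need three facts.

1. A placement extends to a schedule if and only if its waste $w$ is at most $c$. Indeed, a schedule is a pattern with $c$ holes. Conversely, a pattern with $w\le c$ holes can be prolonged to have $\lfloor(T-w)/p\rfloor\ge n$ slots.
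2. Any run of periods can be filled with slots and fewer than $p$ holes. So a placement of $r$ jobs has waste at most $pr$.
3. If $c\ge p$, every placement has at most $p\cdot\mathrm{OPT}$ jobs. Indeed, its jobs with start-times in one residue class modulo $p$ form a placement of waste less than $p$.

We try all $w\in\{0,\dots,c\}$ and keep the best schedule. So let $w$ be the waste of the zero-cost jobs of an optimal schedule. Then $w\le p\cdot\mathrm{OPT}$. Put $H=\lceil16p/\varepsilon^2\rceil$.

If $w<16pH/\varepsilon^3$, enumerate the polynomially many patterns with $w$ holes that begin in period 1, and solve a matching problem for each. This finds an optimal schedule. From now on, assume $w\ge16pH/\varepsilon^3$.

*The LP.* There is a variable $z_P\ge0$ for each of the $T^{O(H)}$ patterns with at most $H$ holes. There is a variable $x_{Pjt}\ge0$ whenever a slot of $P$ starts in period $t$ and $c_{jt}=0$. Maximize $\sum x_{Pjt}$ subject to

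$$\sum_tx_{Pjt}\le z_P,\qquad\sum_jx_{Pjt}\le z_P,\qquad\sum_{P,t}x_{Pjt}\le1, \tag{4.2}$$

$$\sum_{P\ni t}z_P\le1,\qquad\sum_Pz_P\le\frac{2w}H,\qquad\sum_Pd(P)z_P\le w, \tag{4.3}$$

for all values of the free indices. The pattern of the optimal placement can be cut into $\lceil w/H\rceil\le2w/H$ patterns with at most $H$ holes each. Hence the LP value is at least OPT. Fix an optimal solution, and call $z_P$ the weight of $P$.

*The blocks.* Partition the periods into blocks from left to right. Make each block as long as possible, subject to the patterns that begin in it after its first period having total weight at most $\varepsilon$. By (4.3), the patterns meeting a block have total weight at most $1+\varepsilon$.

For each block but the last, consider the patterns that begin after its first period and no later than the first period of the next block. They have total weight more than $\varepsilon$, and these families are disjoint. So the number $B$ of blocks satisfies

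$$B\le1+\frac{2w}{\varepsilon H}\le\frac{\varepsilon w}{4p}\le\frac\varepsilon4\,\mathrm{OPT}. \tag{4.4}$$

Let $y_j\le1$ be the sum of the $x_{Pjt}$ whose slots lie within a single block. By (4.2) and (4.3), the slots crossing any one block boundary carry total $x$-value at most 1. Thus $\sum_jy_j\ge(1-\varepsilon/4)\mathrm{OPT}$.

*Rounding.* Independently for each block, select at most one of the patterns meeting it, taking $P$ with probability $z_P/(1+\varepsilon)$. By (4.2), the numbers $x_{Pjt}/z_P$ form a fractional bipartite matching. Write it as a convex combination of matchings and draw one of them. Retain the slots, holes and matched jobs that lie inside the block. Finally, keep one copy of each job that has been retained.

Job $j$ survives with probability at least

$$1-\exp\big(-y_j/(1+\varepsilon)\big)\ge(1-1/\mathrm e)\,y_j/(1+\varepsilon).$$

So the expected size of the resulting placement is at least $(1-1/\mathrm e-\varepsilon)\mathrm{OPT}$.

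Let $D$ be the number of retained holes. In each block, the retained slots and holes form at most one run. Filling the gaps before these runs gives a pattern that begins in period 1 and, by (4.4), has at most $D+pB\le D+\varepsilon w/4$ holes. If it has at most $w$ holes, we extend the placement to a schedule. Otherwise we return an arbitrary schedule.

The variable $D$ is a sum of independent variables with values in $[0,H]$. By (4.3), $\mathbb ED\le w/(1+\varepsilon)\le(1-\varepsilon/2)w$, and hence $\operatorname{Var}D\le Hw$. By Chebyshev's inequality, the pattern has more than $w$ holes with probability at most

$$\frac{Hw}{(\varepsilon w/4)^2}\le\frac\varepsilon p .$$

Since $c\ge w\ge p$, fact 3 shows that this event lowers the expected value by at most $\varepsilon\cdot\mathrm{OPT}$. □

Thus, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the constant $1/\mathrm e$ in Theorem 4.2(b) cannot be increased, and the full gap of Corollary 3.3(a) requires unbounded $p$. For $p=2$, our results place the best approximation ratio between $1-1/\mathrm e$ and $7/8$ under the same assumption. We leave its exact value open.
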